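# Anonymous Bandits with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In anonymous bandits, a learner assigns $N$ users to $K$ arms and observes only the total rewards of groups of at least $C$ users who share an arm. We determine the minimax regret of this problem, up to a universal constant, when an oblivious adversary chooses the rewards. If every arm is best in hindsight for at least $U\ge C$ users, and $T\ge\max(CK,C^5)$, it is
$$\Theta\Big(N\sqrt{CKT}+KCs\sqrt{Q\log(eC/s)}\Big),\qquad s=\max(2C-U,0),$$
where $Q\le T$ bounds the quadratic variation of the mean rewards. One algorithm attains this rate for every $Q$. The $\tilde O(NC\sqrt{\alpha KT})$ bound of Esfandiari, Mirrokni and Schneider, in which $\alpha$ can be as large as $K$, is weaker and requires i.i.d. rewards.

## 1 Introduction

A platform that personalizes its content may have to learn from aggregate statistics. For instance, it may be told how many members of an audience clicked on an ad, provided the audience is large enough. Esfandiari, Mirrokni and Schneider [10] modeled this situation by *anonymous bandits*. Each user is assigned an arm in each round, and the feedback consists of total rewards of disjoint groups, each made up of at least $C$ users on a common arm. Their algorithm recovers a user's mean reward by observing a group with that user in one round and without that user in another.

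This method needs rewards that are stable over time. If a news event raises everyone's click rate between the two rounds, the total can move by order $C$, which swamps the contribution of one user. Their algorithm also discards arms permanently, which is unsafe when preferences change.

We ask what anonymity costs when rewards may change arbitrarily. The answer depends on whether an arm has enough users to form *two* groups. Two groups observed in the same round share any common fluctuation, so their difference cancels it. A single group offers no such comparison.

### 1.1 Our results

Suppose each arm is optimal for at least $U$ users. The main theorem of [10] gives regret $\tilde O(NC\sqrt{\alpha KT})$ for i.i.d. rewards and $U\ge C+1$, where $\alpha=\lceil K(C+1)/U\rceil$. Put $s=\max(2C-U,0)$. We prove the following upper bounds for adversarial rewards.

- For every $U\ge C$, Algorithm 1 has regret $O\big(N\sqrt{CKT}+KCs\sqrt{Q\log(eC/s)}\big)$, without knowing the variation $Q$ (Theorem 1). The second term vanishes if $U\ge2C$ or if the rewards are i.i.d. It is never more than $NC\sqrt T$.
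- A variant has regret $O(N\sqrt{CKT})$ when each arm is optimal either for at least $4C$ users or for nobody (Theorem 2).

Thus we remove the i.i.d. assumption from the theorem of [10] and improve its bound throughout its range. In the i.i.d. case itself, we save a factor $\sqrt{\alpha C}$ and all logarithms.

Both terms of Theorem 1 are necessary for every $N\ge KU$.

- The first term is a lower bound even for i.i.d. rewards (Theorem 3).
- The second term, including its logarithm, is a lower bound once $T\ge\max(CK,C^5)$ (Theorem 4).

So adversarial rewards cost only a constant factor more than stochastic ones when $U\ge2C$. In contrast, for $U\le 3C/2$, $N=KU$ and $K\le C$, they cost a factor $\Theta(\sqrt{C/K})$ more.

There are two main technical ideas. The first is a rounding scheme that occasionally gathers $2C$ users on an arm without changing any user's marginal distribution. It serves all but $O(C)$ users per arm. The second is an entropy regularizer, capped separately on each arm, that stabilizes the remaining users at a cost independent of $N$.

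### 1.2 Related work

The model and the user-cluster assumption come from [10]. So do the ideas of subtracting group totals and of decomposing fractional assignments by total unimodularity. That paper also gives an $\Omega(N\sqrt{CKT})$ lower bound, using instances with $N\gg K^2C$. Our Theorem 3 extends it to every feasible $N$. Badri et al. [4] study a linear version by successive elimination, with bounds that are tight up to a factor $\sqrt{CK}$. We know of no earlier result for this model with adversarial rewards. The "anonymous feedback" of [13] is a different notion, in which rewards are aggregated over time.

Several of our tools have precedents. Rejwan and Mansour [14] estimate individual means from sums over the two halves of a block. The square-root regularizer is from [1, 2], and Zimmert, Luo and Wei [15] combine it with an entropy term. Self-tuned learning rates appear in [3], and regret bounds in terms of gradual variation in [6]. Our rounding borrows from contention resolution [5], and relaxing lower quotas by a constant factor is familiar from facility location [11, 12]. Cohen, Hazan and Koren [7] used noise shared across coordinates to prove lower bounds for combinatorial bandits, and Theorem 4 builds on that idea.

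## 2 Model and preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$ and $y_+=\max(y,0)$. Let $\operatorname{clip}(y,c)$ be the projection of $y$ onto $[-c,c]$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants only. The expressions $s\log(eC/s)$ and $s\sqrt{\log(eC/s)}$ are zero at $s=0$. Proofs not given in the body are in Appendix A.

### 2.1 Anonymous bandits with adversarial rewards

There are $N$ users, $K\ge2$ arms and $T$ rounds. Before play, an adversary fixes matrices $\mu_1,\dots,\mu_T\in[0,1]^{N\times K}$. If user $i$ is assigned arm $j$ in round $t$, the reward is $r_{i,t}=\mu_{t,ij}+\xi_{t,ij}$. The noise variables are independent, centered and 1-subgaussian. Constant $\mu_t$ gives the model of [10], and zero noise gives arbitrary reward sequences in $[0,1]$. The *variation* is
$$Q=\sum_{t<T}\max_{i,j}|\mu_{t+1,ij}-\mu_{t,ij}|^2\le T.$$

The feedback rule is that of [10]. Along with its assignment, the learner selects disjoint groups, each consisting of at least $C$ users on one arm. It observes each group's total reward. An arm may carry several groups, and users may be left ungrouped. The regret is
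$$\mathbf{Reg}=\sum_i\max_j\sum_t\mu_{t,ij}-\mathbb E\sum_{t,i}r_{i,t}.$$

The *user-cluster assumption* with integer parameter $U$ says that some assignment $\pi^*$, sending each user to a best arm in hindsight, puts at least $U$ users on every arm. It implies $N\ge KU$. The learner knows $U$ and $T$.

For the upper bounds we assume $T\ge CK$, since otherwise $\mathbf{Reg}\le NT\le N\sqrt{CKT}$. In Sections 3.1–3.4 we also replace $U$ by $\min(U,2C)$, so that $s=2C-U\in[0,C]$.

### 2.2 Follow the regularized leader

Our algorithm follows the regularized leader over fractional assignments. Its regularizer is built from
$$\psi(x)=2-2\sqrt x-2\sqrt{1-x},\qquad H(x)=-x\log x-(1-x)\log(1-x).$$
Write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We need two standard stability estimates.

**Lemma 1.** *Let $x,y\in(0,1)$, $u=\min(x,1-x)$ and $\eta,\beta>0$.*

*(a) If $|b|\le 1/(2\eta\sqrt u)$, then $b(y-x)-D_\psi(y,x)/\eta\le2\eta u^{3/2}b^2$.*

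*(b) If $|a|\le\beta$, then $a(y-x)-\beta D_{-H}(y,x)\le x(1-x)a^2/\beta$.*

## 3 Adversarial anonymous bandits

### 3.1 Two feedback-eliciting tests

An *epoch* is a pair of consecutive rounds with the same assignment. Let $\bar\mu$ be the average of its two mean matrices, and let $\delta\le1$ be their largest entrywise difference in absolute value.

Suppose $m$ of the users on arm $j$ are labeled as *hosts* or *guests*, and at least $C$ of them are hosts. We run one of two tests on the labeled users.

1. **Split test ($m\ge2C$).** Choose $\lfloor m/(2C)\rfloor$ disjoint blocks of $2C$ users uniformly at random. Their members are *tested*. Split each block uniformly into two groups of size $C$, and observe these groups in both rounds. For a tested user $i$, let $Y$ be the total of its own group and $Y'$ that of the other group in its block, each averaged over the two rounds. Return
$$Z_{ij}=Y-\tfrac{C-1}{C}Y'.$$
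2. **Anchored test ($m<2C$).** Choose $C$ hosts uniformly at random as *anchors*. The other labeled users are *tested* and receive independent uniform signs $\sigma_i$. In the first round, observe the total $Y_1$ of the anchors and the positive users. In the second, observe the total $Y_2$ of the anchors and the negative users. Return
$$Z_{ij}=\sigma_i(Y_1-Y_2).$$

A split test reaches each labeled user with probability at least $1/2$. An anchored test reaches every guest.

**Lemma 2.** *Condition on the labels and on the blocks or anchors, and suppose $i$ is tested on arm $j$. Then $\mathbb EZ_{ij}=\bar\mu_{ij}$. Moreover, $Z_{ij}=D+Z'$ with $|D|\le2C\delta$ and $\mathbb E|Z'|^3=O(C^{3/2})$. In a split test, $D=0$.*

### 3.2 Anonymous roundings of fractional assignments

Set $\gamma=\sqrt{C/(KT)}\le1/K$, and define
$$\mathcal P=\Big\{x\in[\gamma,1]^{N\times K}:\ \sum_jx_{ij}=1\ \ \forall i,\quad \sum_ix_{ij}\ge U\ \ \forall j\Big\}.$$

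Fix $x\in\mathcal P$. Arm $j$ has load $\ell_j=\sum_ix_{ij}$, and it is $d_j=(2C-\lfloor\ell_j\rfloor)_+\le s$ users short of a split test. We will make up this shortfall by concentrating visits to $j$ in a fraction of order $p$ of the epochs. The supply of visitors is measured by
$$W_j(p)=\sum_i(1-x_{ij})\min(1,x_{ij}/p),\qquad 0<p\le1.$$
This function is continuous and nonincreasing. Let $p_j$ be the largest $p\in(0,1]$ with $W_j(p)\ge2d_j$, and let $p_j=0$ if there is none.

**Lemma 3.** *For every $x\in\mathcal P$ there is a random assignment, with labels on some users, such that user $i$ plays arm $j$ with probability exactly $x_{ij}$, and every arm with labeled users has at least $U$ hosts. Let $q^{\rm split}_{ij}$ be the probability that $i$ is tested on $j$ in a split test, and $q^{\rm any}_{ij}$ the probability that $i$ is tested on $j$ at all. Then:*

*(a) $q^{\rm split}_{ij}\ge\min(x_{ij},p_j)/128$.*

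*(b) $q^{\rm any}_{ij}\ge x_{ij}(1-x_{ij})/48$.*

*(c) If $s\le C/2$, then $q^{\rm any}_{ij}\ge x_{ij}/48$.*

We construct this rounding in Section 3.4. By (a), split tests occur at rate $\Omega(x_{ij})$ except for the *exposed* users
$$\mathcal E_j=\{i:x_{ij}>p_j\}.$$
The next lemma shows that few users are exposed, and that an arm with small $p_j$ has low entropy. Put
$$\lambda=\sqrt{N/C},\qquad h=12s\log(eC/s)\le12C,\qquad H_j(x)=\sum_iH(x_{ij}).$$

**Lemma 4.** *For every $x\in\mathcal P$ and every arm $j$:*

*(a) $|\mathcal E_j|\le4C$ and $\sum_{i\in\mathcal E_j}(1-x_{ij})\le2s$.*

*(b) $\sum_{i\in\mathcal E_j}x_{ij}(1-x_{ij})/q^{\rm any}_{ij}\le384s$.*

*(c) If $p_j<1/\lambda$, then $H_j(x)<h$.*

### 3.3 An algorithm for adversarial anonymous bandits

Given $x$, call a pair $(i,j)$

- *regular* if $i\notin\mathcal E_j$;
- *scarce* if $i\in\mathcal E_j$ and $p_j\ge1/\lambda$;
- *thin* if $i\in\mathcal E_j$ and $p_j<1/\lambda$.

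We use the results of anchored tests only for thin pairs. Define the convex functions
$$\Psi(x)=\sum_{i,j}\psi(x_{ij})\in[-2N\sqrt K,0],\qquad \Phi(x)=\sum_j\big(h-H_j(x)\big)_+\in[0,Kh].$$
By Lemma 4(c), $\Phi$ has the full curvature of the entropy at every thin pair, although its range is only $Kh$.

> **Algorithm 1.** Set $\eta=1/\sqrt{CT}$ and $\beta_1=192C/\gamma$. In each epoch $n=1,\dots,M=\lfloor T/2\rfloor$:
>
> 1. Let $x=x_n$ minimize $F_n(y)=\Psi(y)/\eta+\beta_n\Phi(y)-\sum_{n'<n}\langle g_{n'},y\rangle$ over $\mathcal P$. Put $u_{ij}=\min(x_{ij},1-x_{ij})$.
> 2. Draw the assignment of Lemma 3. Run the appropriate test on every arm with labeled users.
> 3. For a thin pair, let $I_{ij}$ indicate that $i$ was tested on $j$, and let $q_{ij}=q^{\rm any}_{ij}$. For any other pair, let $I_{ij}$ indicate that $i$ was tested on $j$ in a split test, and let $q_{ij}=q^{\rm split}_{ij}$.
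> 4. Put $A_{ij}=I_{ij}\operatorname{clip}(Z_{ij},2C)/q_{ij}$ for thin pairs, and $A_{ij}=0$ otherwise. Set
> $$B_{ij}=I_{ij}Z_{ij}/q_{ij}-A_{ij},\qquad g_{n,ij}=A_{ij}+\operatorname{clip}\Big(B_{ij},\frac1{2\eta\sqrt{u_{ij}}}\Big).$$
> 5. Put $V_n=\sum_{i,j}x_{ij}(1-x_{ij})A_{ij}^2$ and $\beta_{n+1}=\sqrt{\beta_n^2+V_n/(Kh)}$.
>
> If $T$ is odd, play arbitrarily in the last round. If $s=0$, then $\Phi=0$ and all pairs are regular, and we keep $\beta_n=\beta_1$.

**Theorem 1.** *Under the user-cluster assumption with $U\ge C$, Algorithm 1 satisfies*
$$\mathbf{Reg}=O\Big(N\sqrt{CKT}+KCs\sqrt{Q\log(eC/s)}\Big).$$

The proof never uses the optimality of $\pi^*$. For any reward sequence, the same bound holds against every fixed assignment with at least $U$ users on each arm.

### 3.4 Constructing anonymous roundings

We now describe the rounding of Lemma 3. Write $x_i(J)=\sum_{j\in J}x_{ij}$, and similarly for other matrices.

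1. **Choose a mode.** By a fair coin, set either $\kappa_j=p_j$ for all $j$, or $\kappa_j=1$ for all $j$. Where $\kappa_j>0$, put $z_{ij}=\min(1,x_{ij}/\kappa_j)$.
2. **Open arms.** Draw $J\subseteq[K]$ so that the events $j\in J$ are pairwise independent and have probabilities $\kappa_j/8$.
3. **Set weights.** Give each $j\in J$ a host column and a guest column. User $i$ has weight $x_{ij}$ in the host column and weight
$$y_{ij}=\big(1-x_i(J)\big)\frac{z_{ij}}{\max(1,z_i(J))}$$
in the guest column. Each user's weights sum to at most 1.
4. **Round.** Consider the nonnegative matrices whose row sums are at most 1 and whose column sums are at least the floors of the present column sums. They form an integral polytope, because the constraint matrix is totally unimodular. Write the weight matrix as a convex combination of vertices and draw one accordingly. This determines the hosts and guests.
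5. **Restore the marginals.** Let $f_{ij}$ be the probability, over steps 1–4, that $i$ is labeled on $j$. In either mode this probability is at most $(\kappa_j/8)(x_{ij}+z_{ij})\le x_{ij}/4$. Send an unlabeled user $i$ to arm $j$ with probability $(x_{ij}-f_{ij})/(1-\sum_kf_{ik})$. Unlabeled users join no group.

The distribution of labels can be listed explicitly. In step 2, take independent uniform $\omega,\omega'\in[0,1)$, and open $j$ when $(\omega+j\omega')\bmod1<\kappa_j/8$. The set $J$ is then constant on the cells of an arrangement of $O(K^2)$ lines. For each $J$, Carathéodory's theorem requires at most $2NK+1$ vertices in step 4. Hence the probabilities $q_{ij}$ can be computed exactly from a list of polynomial size. The only other substantial work in an epoch is one convex minimization.

### 3.5 Settings with unpopular arms

The user-cluster assumption excludes arms that nobody prefers. With slightly larger clusters, we can allow any number of such arms, and even $K>N$.

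**Theorem 2.** *Suppose some optimal assignment $\pi^*$ puts on each arm either no users or at least $4C$ users. Then a variant of Algorithm 1, which is not told which arms $\pi^*$ uses, has regret $O(N\sqrt{CKT})$.*

### 3.6 Lower bounds

Fix any $K\ge2$, $U\ge C$ and $N\ge KU$. Both lower bounds use standard Gaussian noise and instances that satisfy the user-cluster assumption with parameter $U$.

**Theorem 3.** *If $T\ge CK$, every algorithm has regret at least $N\sqrt{CKT}/160$ on some instance with i.i.d. rewards.*

For the second term, we hide the users' preferences under a fluctuation common to everyone interested in an arm. Cancelling it takes $2C$ users, and the instance makes them expensive to gather.

**Theorem 4.** *If $T\ge\max(CK,C^5)$ and $0\le Q\le T$, every algorithm has regret $\Omega\big(KCs\sqrt{Q\log(eC/s)}\big)$ on some instance with variation at most $Q$.*

Theorems 1, 3 and 4 give the rate stated in the abstract. We do not claim that the second term is tight at shorter horizons, and we do not treat adaptive adversaries or $U<C$.

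## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[3] P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. *JCSS*, 2002.

[4] M. R. Badri, H. Esfandiari, S. Hossein Ghorban, et al. Anonymous linear bandits for multi-user systems. ACM Web Conference, 2026.

[5] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

[6] C.-K. Chiang et al. Online optimization with gradual variations. COLT, 2012.

[7] A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.

[8] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.

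[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] H. Esfandiari, V. Mirrokni and J. Schneider. Anonymous bandits for multi-user systems. NeurIPS, 2022. arXiv:2210.12198.

[11] S. Guha, A. Meyerson and K. Munagala. Hierarchical placement and network design problems. FOCS, 2000.

[12] D. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. FOCS, 2000.

[13] C. Pike-Burke, S. Agrawal, C. Szepesvári and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML, 2018.

[14] I. Rejwan and Y. Mansour. Top-k combinatorial bandits with full-bandit feedback. ALT, 2020.

[15] J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

## Appendix A. Omitted proofs

We use the chain rule and data processing for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use Fano's inequality: a uniform element of an $m$-element set can be guessed with probability at most $(I+\log2)/\log m$ from data having mutual information $I$ with it. See [8, 9].

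### A.1 Proof of Lemma 1

For (a), the symmetry $(x,y,b)\mapsto(1-x,1-y,-b)$ lets us assume $u=x$. Put $v=\sqrt y-\sqrt x$. The term $-2\sqrt x$ alone gives $D_\psi(y,x)\ge v^2/\sqrt x$. The left side is therefore at most
$$2b\sqrt x\,v+bv^2-\frac{v^2}{\eta\sqrt x}\le2b\sqrt x\,v-\frac{v^2}{2\eta\sqrt x}\le2\eta x^{3/2}b^2.$$

For (b), $D_{-H}$ is the relative entropy between Bernoulli distributions. The supremum of the left side over $y$ is $\beta\log\mathbb Ee^{a(X-x)/\beta}$, where $X\sim\mathrm{Bernoulli}(x)$. Apply $e^z\le1+z+z^2$ for $|z|\le1$. ∎

### A.2 Proof of Lemma 2

Recall that a centered $v$-subgaussian variable has third absolute moment $O(v^{3/2})$.

*Split test.* Let $\nu$ be the average of $\bar\mu_{kj}$ over the other $2C-1$ users in the block. Then $\mathbb EY=\bar\mu_{ij}+(C-1)\nu$ and $\mathbb EY'=C\nu$, so $Z_{ij}$ is unbiased.

Write $Z_{ij}=(Y-Y')+Y'/C$. Generate the split by drawing a uniform perfect matching of the block, and then separating each matched pair by an independent fair coin. Given the matching, the noiseless part of $Y-Y'$ is, up to sign, a sum of $C$ independent symmetric variables in $[-1,1]$. The noiseless part of $Y'/C$ lies in $[0,1]$. Given the groups, the noise in $Z_{ij}$ is $2C$-subgaussian. Hence $\mathbb E|Z_{ij}|^3=O(C^{3/2})$.

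*Anchored test.* Let $e_k$ be user $k$'s mean on arm $j$ in the first round minus that in the second. Then
$$Y_1-Y_2=d+\sum_{k\text{ tested}}\sigma_k\bar\mu_{kj}+\xi,\qquad d=\sum_{k\text{ anchor}}e_k+\frac12\sum_{k\text{ tested}}e_k.$$
Here $|d|\le2C\delta$, and $d$ does not depend on the signs. Given the signs, $\xi$ is centered and $4C$-subgaussian. Multiplying by $\sigma_i$ shows that $Z_{ij}$ is unbiased, and gives the decomposition with $D=\sigma_id$. ∎

### A.3 Proof of Lemma 3

Step 5 gives the marginals. Step 4 gives each open arm at least $\lfloor\ell_j\rfloor\ge U$ hosts.

Fix the mode, condition on $j\in J$, and put $w_{ij}=(1-x_{ij})z_{ij}$. Since $\max(1,z_i(J))\le1+z_i(J\setminus\{j\})$,
$$w_{ij}\ \ge\ y_{ij}\ \ge\ w_{ij}\Big(1-\frac{x_i(J\setminus\{j\})}{1-x_{ij}}-z_i(J\setminus\{j\})\Big).$$
By pairwise independence and $\kappa_kz_{ik}\le x_{ik}$, each subtracted term has conditional expectation at most $1/8$. Thus
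$$\mathbb E[y_{ij}\mid j\in J]\ge\tfrac34w_{ij}.\tag{1}$$

For (a), assume $p_j>0$ and take the mode $\kappa=p$. Then $\sum_iw_{ij}=W_j(p_j)\ge2d_j$. Let $G$ be the event $\sum_iy_{ij}\ge\frac12\sum_iw_{ij}$. By (1) and Markov's inequality applied to $\sum_i(w_{ij}-y_{ij})$, it has conditional probability at least $1/2$.

On $G$, every outcome of the rounding has at least $\lfloor\ell_j\rfloor+d_j\ge2C$ labeled users on arm $j$, so the test is a split test. Furthermore,
$$\mathbb E[(x_{ij}+y_{ij})\mathbf 1_G\mid j\in J]\ge\tfrac12x_{ij}+\big(\tfrac34-\tfrac12\big)w_{ij}\ge\tfrac14z_{ij}.$$
We multiply by the probabilities of choosing this mode, opening $j$, and placing $i$ in a block:
$$q^{\rm split}_{ij}\ge\frac12\cdot\frac{p_j}8\cdot\frac{z_{ij}}4\cdot\frac12=\frac{\min(x_{ij},p_j)}{128}.$$

For (b), take the mode $\kappa=1$, in which $w_{ij}=x_{ij}(1-x_{ij})$. A guest is tested with probability at least $1/2$ under either test. By (1),
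$$q^{\rm any}_{ij}\ge\tfrac12\cdot\tfrac18\cdot\tfrac34w_{ij}\cdot\tfrac12\ge w_{ij}/48.$$

For (c), an open arm has at least $U\ge3C/2$ hosts, so a host is tested with probability at least $1/3$ under either test. The mode $\kappa=1$ gives $q^{\rm any}_{ij}\ge\frac12\cdot\frac18\cdot x_{ij}\cdot\frac13$. ∎

### A.4 Proof of Lemma 4

If $p_j=1$, then $\mathcal E_j$ is empty and there is nothing to prove. Otherwise $d_j>0$, so $\ell_j<2C$ and $s>0$. Every $p\in(p_j,1]$ satisfies $W_j(p)<2s$. Hence the set $S_p=\{i:x_{ij}\ge p\}$ satisfies
$$\sum_{i\in S_p}(1-x_{ij})\le2s,\qquad |S_p|\le\ell_j+2s\le4C.\tag{2}$$
Taking $p$ just above $p_j$ proves (a).

If $s\le C/2$, Lemma 3(c) bounds the sum in (b) by $48\cdot2s$. If $s>C/2$, Lemma 3(b) bounds it by $48\cdot4C\le384s$.

For (c), take $p=1/\lambda\le1/\sqrt2$. For every $c>0$ we have
$$H(y)=H(1-y)\le y\log(e/y)\le y\log(1/c)+c.$$
Use this with $y=1-x_{ij}$ and $c=s/C$. By (2), the users in $S_p$ contribute at most $2s\log(C/s)+4s$ to $H_j(x)$.

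Every other user contributes at least $\lambda x_{ij}/4$ to $W_j(p)$, so these users have total mass at most $8s/\lambda$. With $y=x_{ij}$ and $c=s/N$, they contribute at most
$$\frac{8s}\lambda\big(2\log\lambda+\log(C/s)\big)+s\le7s+8s\log(C/s)$$
to $H_j(x)$. Altogether, $H_j(x)\le11s+10s\log(C/s)<h$. ∎

### A.5 Proof of Theorem 1

Identify $\pi^*$ with its 0/1 matrix, and set $x^*=(1-K\gamma)\pi^*+\gamma\mathbf 1$. Each column of $x^*$ sums to at least $(1-K\gamma)U+\gamma N\ge U$, so $x^*\in\mathcal P$. Replacing $\pi^*$ by $x^*$ costs at most $NK\gamma T=N\sqrt{CKT}$. Since the rounding has marginals $x_n$,
$$\mathbf{Reg}\le N+N\sqrt{CKT}+2\,\mathbb E\sum_{n}\langle\bar\mu_n,x^*-x_n\rangle.\tag{3}$$

We write $\mathbb E_n$ for expectation given the history before epoch $n$, and we suppress the epoch index on $x,u,q,A,B$. When $s=0$, all terms below involving $\Phi$, $h$ or $V_n$ vanish.

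**Step 1: a pathwise bound.** We have $u_{ij}\ge\gamma$. By Lemma 3,
$$q_{ij}\ge \frac{u_{ij}}{128}\ \text{ (regular)},\qquad q_{ij}\ge \frac{u_{ij}}{96}\ \text{ (thin)},\qquad q_{ij}\ge\frac1{128\lambda}\ \text{ (scarce)}.\tag{4}$$
In particular $|A_{ij}|\le\beta_1\le\beta_n$. Lemma 4(a) then gives $V_n\le2sK\beta_1^2\le Kh\beta_1^2$.

Let $L=\{j:H_j(x_n)<h\}$. By Lemma 4(c), $A_{ij}=0$ for $j\notin L$. For $j\in L$, the function $(h-H_j)_+$ equals $h-H_j$ near $x_n$ and is at least $h-H_j$ everywhere. The other summands of $\Phi$ are convex. The directional derivative of $F_n$ at $x_n$ toward any $y\in\mathcal P$ is nonnegative. Therefore
$$F_n(y)-F_n(x_n)\ge\frac1\eta\sum_{i,j}D_\psi(y_{ij},x_{ij})+\beta_n\sum_{j\in L}\sum_iD_{-H}(y_{ij},x_{ij}).$$
Apply Lemma 1(a) to the clipped $B_{ij}$, and Lemma 1(b) to $A_{ij}$. This yields
$$F_n(y)-F_n(x_n)\ge\langle g_n,y-x_n\rangle-S_n-V_n/\beta_n,\qquad S_n=2\eta\sum_{i,j}u_{ij}^{3/2}B_{ij}^2.$$
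Since $\Phi\ge0$ and $\beta_{n+1}\ge\beta_n$, taking $y=x_{n+1}$ gives
$$F_{n+1}(x_{n+1})\ge F_n(x_n)-\langle g_n,x_n\rangle-S_n-V_n/\beta_n.$$
Sum over $n$, and use $F_{M+1}(x_{M+1})\le F_{M+1}(x^*)$ and the ranges of $\Psi$ and $\Phi$:
$$\sum_n\langle g_n,x^*-x_n\rangle\le\frac{2N\sqrt K}\eta+Kh\beta_{M+1}+\sum_nS_n+\sum_n\frac{V_n}{\beta_n}.$$

Let $V=\sum_nV_n$. The bound on $V_n$ implies $Kh\beta_n^2\ge\sum_{n'\le n}V_{n'}$, so $\sum_nV_n/\beta_n\le2\sqrt{KhV}$. Also $Kh\beta_{M+1}\le Kh\beta_1+\sqrt{KhV}$. Finally, $Kh\beta_1=O(KC\sqrt{CKT})$ and $KC\le N$. Hence
$$\sum_n\langle g_n,x^*-x_n\rangle\le O(N\sqrt{CKT})+\sum_nS_n+3\sqrt{KhV}.\tag{5}$$

**Step 2: second moments.** With $Z'$ as in Lemma 2, every pair satisfies $|B_{ij}|\le I_{ij}|Z'|/q_{ij}$. For a thin pair, this holds because $(|Z_{ij}|-2C)_+\le|Z'|$. For any other pair, it holds because only split tests are used. Thus
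$$\mathbb E_nB_{ij}^2=O(C/q_{ij}),\qquad\mathbb E_n|B_{ij}|^3=O(C^{3/2}/q_{ij}^2).\tag{6}$$

There are at most $4CK$ scarce pairs, and $CK\lambda=K\sqrt{NC}\le N\sqrt K$. Also $\sum_{i,j}\sqrt{u_{ij}}\le N\sqrt K$. By (4) and (6),
$$\mathbb E_nS_n=O(\eta C)\Big(\sum_{i,j}\sqrt{u_{ij}}+CK\lambda\Big)=O\big(N\sqrt{CK/T}\big).\tag{7}$$

For a thin pair, Lemma 2 gives $\mathbb E_nA_{ij}^2=O\big((C+C^2\delta_n^2)/q_{ij}^{\rm any}\big)$. By Lemma 4(b), $\mathbb E_nV_n=O\big(Ks(C+C^2\delta_n^2)\big)$. Now use $\sum_n\delta_n^2\le Q$, Jensen's inequality, and $K\sqrt{hs}=O(N)$:
$$\mathbb E\sqrt{KhV}=O\Big(K\sqrt{hs}\,\big(\sqrt{CT}+C\sqrt Q\big)\Big)=O\Big(N\sqrt{CT}+KCs\sqrt{Q\log(eC/s)}\Big).\tag{8}$$

**Step 3: bias.** Lemma 2 gives $\mathbb E_n[A_{ij}+B_{ij}]=\bar\mu_{n,ij}$. With $\tau=1/(2\eta\sqrt{u_{ij}})$, it follows that
$$|\mathbb E_ng_{n,ij}-\bar\mu_{n,ij}|\le\mathbb E_n(|B_{ij}|-\tau)_+\le\min\big(\mathbb E_nB_{ij}^2/\tau,\ \mathbb E_n|B_{ij}|^3/\tau^2\big).$$
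For regular and thin pairs, the second expression is $O(\eta^2C^{3/2}/\gamma)=O(\sqrt{K/T})$. For scarce pairs, the first is $O(\eta C\lambda)$. The entries of $x^*-x_n$ have absolute value at most 1, and these absolute values sum to at most $2N$. So
$$\langle\bar\mu_n-\mathbb E_ng_n,\,x^*-x_n\rangle\le O\big(N\sqrt{K/T}+\eta C\cdot CK\lambda\big)=O\big(N\sqrt{CK/T}\big).\tag{9}$$

Substituting (5) and (7)–(9) into (3) proves the theorem. ∎

### A.6 Proof of Theorem 2

In the definition of $\mathcal P$, replace the load constraints by
$$4Cx_{ij}\le\ell_j\qquad\text{for all }i,j.$$
The matrix $\pi^*$ satisfies these homogeneous linear inequalities. So does $\mathbf 1$, because $N\ge4C$. Hence $x^*=(1-K\gamma)\pi^*+\gamma\mathbf 1$ is feasible.

Round with the single mode $\kappa_j=\min(1,\ell_j/(4C))$. Then $z_{ij}=x_{ij}/\kappa_j\le1$ and $\sum_iz_{ij}\ge4C$. Omit the host columns, and use guest weights $y_{ij}=z_{ij}/\max(1,z_i(J))$. Steps 2, 4 and 5 of the rounding are unchanged. Run split tests on the arms with at least $2C$ guests, and run no other tests.

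For $j\in J$ we have $z_{ij}\ge y_{ij}\ge z_{ij}\big(1-z_i(J\setminus\{j\})\big)$, so $\mathbb E[y_{ij}\mid j\in J]\ge\frac78z_{ij}$. By Markov's inequality, $\sum_iy_{ij}\ge\frac12\sum_iz_{ij}\ge2C$ with conditional probability at least $3/4$. As in Section A.3,
$$q_{ij}^{\rm split}\ge\frac{\kappa_j}8\Big(\frac78-\frac14\Big)z_{ij}\cdot\frac12\ge\frac{x_{ij}}{128}.$$

Run Algorithm 1 with $\Phi=0$, treating every pair as regular. Section A.5 used $N\ge KU$ only for the feasibility of $x^*$ and for terms involving $\Phi$ or exposed pairs. It therefore applies here and gives regret $O(N\sqrt{CKT})$. ∎

### A.7 Proof of Theorem 3

Let $N'=K\lfloor N/K\rfloor\ge N/2$ and $\varepsilon=\frac12\sqrt{CK/T}$. Draw $\theta:[N']\to[K]$ uniformly among the maps that put $\lfloor N/K\rfloor\ge U$ users on each arm. User $i\le N'$ has mean $\varepsilon$ on arm $\theta_i$. Any remaining user has mean $\varepsilon$ on arm 1. All other means are zero.

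Let $\omega$ be the expected fraction of suboptimal plays among the first $N'$ users. The average regret is at least $\omega\varepsilon N'T$, so it suffices to show $\omega\ge1/40$.

Given $\theta$, and independently of the run, draw a uniform ordered pair $(i,i')$ with $\theta_i\ne\theta_{i'}$. Call the user–arm pairs $(i,\theta_i)$ and $(i',\theta_{i'})$ *straight*, and call $(i,\theta_{i'})$ and $(i',\theta_i)$ *crossed*. Put $m=\lceil T/(2K)\rceil\le T/K$. Stop after the first round in which one of these four pairs reaches $m$ plays, or after round $T$. Let $G$ be the event that, on stopping, a straight pair has $m$ plays and both crossed pairs have fewer.

If $(i,\theta_i)$ has fewer than $m$ plays in the full run, then $i$ plays suboptimally at least $T/2$ times. This has probability at most $2\omega$. Each crossed pair has $\omega T/(K-1)$ plays in expectation, so it reaches $m$ with probability at most $4\omega$. Hence $\Pr[G]\ge1-10\omega$.

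Now fix $(\theta,i,i')$, and obtain $\theta'$ by exchanging $\theta_i$ and $\theta_{i'}$. The stopping rule is unchanged, and the corresponding event $G'$ is disjoint from $G$. A group's law differs between $\theta$ and $\theta'$ only if it involves one of the four pairs. In that case its mean shifts by at most $\varepsilon$, and its variance is at least $C$. The stopped transcripts thus have relative entropy at most $4m\varepsilon^2/(2C)\le1/2$.

By Pinsker's inequality, $\Pr_\theta[G]+\Pr_{\theta'}[G']\le3/2$. The exchange preserves the law of $(\theta,i,i')$, so averaging gives $\Pr[G]\le3/4$. Therefore $\omega\ge1/40$. ∎

### A.8 Proof of Theorem 4

If $s<57600$, the claimed bound is $O(N\sqrt{CT})$ and follows from Theorem 3. Assume $s\ge57600$ and $Q>0$, and set
$$k=\lfloor s/16\rfloor,\quad m=\lfloor C/k\rfloor,\quad P=\lfloor K/2\rfloor,\quad T'=\lfloor T/2\rfloor,\quad\rho=\sqrt{Q/T},\quad\varepsilon=\frac C{100}\sqrt{\frac{\log m}T}.$$
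Then $k\ge3600$, $m\ge16$ and $m\ge8C/s$. Since $T\ge C^5$, we also have $\varepsilon\le1/(100C)$.

**The instances.** A user *loyal* to an arm has mean $1/2$ there and 0 elsewhere. Form $P$ disjoint gadgets. Each has two arms $a$ and $b$, together with $U-k$ users loyal to $b$ and $U+k$ *flexible* users. If $K$ is odd, give the last arm $U$ loyal users. Make all remaining users loyal to the arm $b$ of some gadget.

In each gadget, fix $k$ disjoint blocks of $m$ flexible users. Choose one *leaver* uniformly from each block. Set $\theta_i=-1$ for leavers and $\theta_i=1$ for the other flexible users. For each gadget, draw $\zeta_1,\dots,\zeta_{T'}$ uniformly from $[-1,1]$. All these choices are independent.

A flexible user has mean $1/2$ on $b$, mean 0 outside its gadget, and
$$\mu_{t,ia}=\begin{cases}\dfrac12+\dfrac\rho4\big(\zeta_t+\varepsilon\theta_i(1-\zeta_t^2)\big),&t\le T',\\[2mm] \dfrac12-\dfrac{\rho}{4(T-T')}\displaystyle\sum_{t'\le T'}\zeta_{t'},&t>T'.\end{cases}$$

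For $|\nu|\le1/4$, the map $f_\nu(\zeta)=\zeta+\nu(1-\zeta^2)$ is an increasing bijection of $[-1,1]$. These means therefore lie within $\rho/4$ of $1/2$, and the variation is at most $Q$.

A flexible user's total mean on $a$ minus that on $b$ is $\frac{\rho\varepsilon}4\theta_i\sum_{t\le T'}(1-\zeta_t^2)$. So it is optimal to send the leavers to $b$ and the other flexible users to $a$. This assignment $\pi^*$ puts at least $U$ users on every arm, for every realization.

**Regret in the first half.** Let $R_1$ be the expected regret against $\pi^*$ in rounds $t\le T'$, averaged over the instance. The variable $\zeta_t$ is independent of $\theta$ and of the assignment in round $t$. In expectation, a flexible user on the wrong arm of its gadget costs $\Delta=\rho\varepsilon/6$, and any user on an arm of mean 0 costs at least $1/2$. We claim that
$$R_1\ge Pk\Delta T'/2.\tag{10}$$

Suppose not. Call a round *crowded* for a gadget if its arm $a$ carries at least $2C$ users. At least $2C-(U+k)\ge k$ of them have mean 0 there, so such a round costs at least $k/2$. Averaged over gadgets, the expected number of crowded rounds in the first half is therefore at most $\Delta T'$.

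Fix a block, condition on the leavers of all other blocks, and compare two choices of its leaver. Given the learner's action, only the observations on this gadget's arm $a$ change in law, and they are independent of the round's other observations.

- *Crowded rounds.* Reveal $\zeta_t$, which can only increase relative entropy. At most two group means shift, each by at most $\varepsilon/2$, and each group has variance at least $C$. The relative entropy is at most $\varepsilon^2/(4C)$.

- *Other rounds.* There is at most one group $G$ on $a$. Its total is $|G|\big(\frac12+\frac\rho4f_\nu(\zeta_t)\big)$ plus independent Gaussian noise, where $\nu=\varepsilon\sum_{i\in G}\theta_i/|G|$. The two choices give $|\nu-\nu'|\le2\varepsilon/C$. The density of $f_\nu(\zeta_t)$ on $[-1,1]$ is
$$\varphi_\nu(y)=\tfrac12(1-4\nu y+4\nu^2)^{-1/2}.$$
For $|\nu|\le1/4$, it satisfies $\varphi_\nu\ge1/3$ and $|\partial_\nu\varphi_\nu|\le12$. By data processing, the relative entropy is at most
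$$\int_{-1}^1\frac{(\varphi_\nu-\varphi_{\nu'})^2}{\varphi_{\nu'}}\le864(\nu-\nu')^2\le3456\,\varepsilon^2/C^2.$$

Consider the mutual information between the block's leaver and the first-half transcript, given the other leavers. By convexity, it is at most the average relative entropy between the transcripts under two independent choices of the leaver. By the chain rule and $\Delta\le1/C$, its average over blocks is at most
$$\frac{3456\,\varepsilon^2T'}{C^2}+\frac{\varepsilon^2}{4C}\Delta T'\le\frac{3457\,\varepsilon^2T'}{C^2}\le\frac14\log m.$$

An assignment that agrees with $\pi^*$ on a block identifies that block's leaver. By Fano's inequality, in each round $t\le T'$ this happens with probability at most $\frac14+\frac{\log2}{\log m}\le\frac12$, on average over blocks. Each of the $Pk$ blocks costs at least $\Delta$ whenever the assignment disagrees with $\pi^*$ on it. This gives (10), contrary to our supposition, and so (10) holds.

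Since $T'\ge T/3$, we obtain $R_1\ge PkC\sqrt{Q\log m}/3600$.

**Regret in the second half.** Loyal users cannot gain over $\pi^*$. Each flexible user gains at most $\frac\rho4\big|\sum_{t\le T'}\zeta_t\big|$ in total, which has expectation at most $\sqrt Q/4$. There are fewer than $2CP$ flexible users, so the regret in this half is at least $-PC\sqrt Q/2$.

Since $k\ge3600$, the average total regret is at least
$$\frac{PkC\sqrt{Q\log m}}{7200}=\Omega\Big(KCs\sqrt{Q\log(eC/s)}\Big).$$
Some fixed realization of the mean matrices has at least this regret. ∎
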